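# A Short Convergence Proof for the Exponential Smoothing of the Maximum Eigenvalue Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the exponential smoothing of the maximum eigenvalue function over an affine space of symmetric matrices. Chen, Qi, Qi and Teo proved that, if the original problem has a nonempty compact solution set, then the smoothed problems are solvable and their solutions approach that set as the smoothing parameter tends to zero. If the coefficient matrices are also linearly independent, the smoothed problems are strictly convex. We give a short, self-contained proof that takes no derivatives and shows the independence assumption to be redundant. The proof rests on one identity, read off from a diagonal entry of a matrix exponential. The same identity yields their gradient formula, Hessian formula and nonsingularity criterion. We also prove convergence to the solution set for Tikhonov regularization, assuming only that this set is nonempty, when the quadratic term is weighted by the smoothing parameter.

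**Key words.** Maximum eigenvalue, exponential smoothing, Peierls–Bogoliubov inequality, Tikhonov regularization.

**AMS subject classifications.** 90C25, 90C22, 15A16

## 1 Introduction

Write $\mathcal S_n$ for the real symmetric matrices of order $n$, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues of $X\in\mathcal S_n$. Given $A_0,\dots,A_m\in\mathcal S_n$ with $m\ge1$, put

$$\mathcal Ay:=\sum_{k=1}^m y_kA_k,\qquad A(y):=A_0+\mathcal Ay .$$

We are concerned with the problem

$$\nu:=\inf_{y\in\mathbb R^m}\varphi(y),\qquad \varphi(y):=\lambda_1(A(y))=\max_{\|u\|=1}u^TA(y)u. \tag{1}$$

The function $\varphi$ is convex and continuous, but need not be differentiable. For $\varepsilon>0$, Chen, Qi, Qi and Teo [3] replace (1) by

$$\min_{y\in\mathbb R^m}\theta_\varepsilon(y),\qquad \theta_\varepsilon(y):=\varepsilon\ln\sum_{i=1}^n e^{\lambda_i(A(y))/\varepsilon}=\varepsilon\ln\operatorname{tr}e^{A(y)/\varepsilon}. \tag{2}$$

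The trace is positive and is an everywhere convergent power series in $y$, so $\theta_\varepsilon$ is $C^\infty$. Comparing the sum with its largest term gives

$$\varphi(y)\le\theta_\varepsilon(y)\le\varphi(y)+\varepsilon\ln n. \tag{3}$$

Let $\Omega_0$ and $\Omega_\varepsilon$ be the solution sets of (1) and (2). The main theorem of [3], its Theorem 4.2, assumes that $\Omega_0$ is nonempty and compact. It concludes that each $\Omega_\varepsilon$ is nonempty and compact, and that any selection $y_\varepsilon\in\Omega_\varepsilon$ stays bounded as $\varepsilon\to0$, with all limit points in $\Omega_0$. If $A_1,\dots,A_m$ are linearly independent, it adds that $\theta_\varepsilon$ is strictly convex, $y_\varepsilon$ is unique, and $\operatorname{dist}(y_\varepsilon,\Omega_0)\to0$. We prove this theorem in full, together with the results on derivatives that support it [3, Props. 3.3, 3.4, 3.6].

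The proof in [3] draws on two general theories. Existence and convergence come from Auslender's theorem on penalty methods [1], after a computation of recession functions. Strict convexity comes from the derivative formulae for spectral functions of Lewis [8] and Lewis and Sendov [9]: the Hessian is split into two semidefinite operators, and their kernels are intersected. Drusvyatskiy and Kempton [5] later simplified the derivation of the general formulae.

For the exponential function, more direct routes are known. Nesterov [10] bounds the Hessian by means of power series. The route customary in quantum information theory, written out by Henrion [7, Lemmas 1 and 4], differentiates twice with Duhamel's formula. It then obtains definiteness from the equality case of the Cauchy–Schwarz inequality for a one-parameter family of inner products. Strict convexity alone can also be deduced from the Peierls–Bogoliubov inequality, which follows, with its equality case, from Klein's inequality; see Carlen and Lieb [2, Appendix A].

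Our starting point is the classical idea behind those two inequalities: compare the exponential with its tangent at each eigenvalue of the unperturbed matrix. We keep the remainder in this comparison. The closest work known to us is that of Fang [6, Sec. 3.3, (27)], who uses an exact Taylor remainder for trace functions in a different problem. His formula is derived from the eigenbases of both matrices and an integral. For the exponential, it is equivalent to Lemma 2.1 below after a shift and a logarithm, so we do not claim the identity itself as new.

The simplification lies in how the identity is obtained and used. We read it off from the factorization $e^S-I-S=Sg(S)S$, where $g(S)$ is positive definite, in a single eigenbasis. Strict convexity is then visible from the formula, and the Hessian is its leading term, already written as a sum of squares. The argument needs no derivative of a matrix function, no integral representation, no perturbation of eigenvectors and no previously known trace inequality. The rest of the main theorem follows from (3) by a standard compactness argument, which we include.

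Section 2 proves the identity. Section 3 extracts the gradient and the Hessian. Section 4, whose proofs do not depend on Section 3, treats the main theorem and its regularized version. Section 5 applies the theorem to the max-cut relaxation, and Section 6 concludes.

**Notation.** We use $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $X\circ Y$ is the entrywise product. The vector of diagonal entries of $X$ is $\operatorname{diag}[X]$, and the diagonal matrix with diagonal $x$ is $\operatorname{Diag}[x]$. Positive definiteness is written $X\succ0$. Vector norms are Euclidean. The adjoint of $\mathcal A$ is $\mathcal A^*X=(\langle A_k,X\rangle)_{k=1}^m$.

## 2 An exact formula

Let $g(t):=\sum_{k\ge0}t^k/(k+2)!$, so that $e^t=1+t+t^2g(t)$. Since $g(0)=1/2$ and $e^t>1+t$ for $t\ne0$, the function $g$ is positive on $\mathbb R$. Hence

$$e^S=I+S+S\,g(S)\,S\quad\text{and}\quad g(S)\succ0,\qquad\forall\,S\in\mathcal S_n. \tag{4}$$

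Fix $\varepsilon>0$ and $y\in\mathbb R^m$. Choose any orthogonal $U$ with $U^TA(y)U=\operatorname{Diag}[z]$, and put

$$\mu_i:=e^{(z_i-\theta_\varepsilon(y))/\varepsilon},\qquad i=1,\dots,n.$$

These numbers are positive and, by (2), sum to one. For $h\in\mathbb R^m$ define

$$\tilde H:=U^T(\mathcal Ah)U,\qquad c(h):=\sum_{i=1}^n\mu_i\tilde H_{ii},\qquad K:=\frac{\tilde H-c(h)I}{\varepsilon}.$$

All three are linear in $h$. Moreover $\sum_i\mu_iK_{ii}=0$, and $K=0$ exactly when $\mathcal Ah$ is a multiple of $I$.

**Lemma 2.1** *Let $v_i$ be the $i$th column of $K$, and let $S_i:=K+(\operatorname{Diag}[z]-z_iI)/\varepsilon$. Then*

$$\theta_\varepsilon(y+h)=\theta_\varepsilon(y)+c(h)+\varepsilon\ln\Big(1+\sum_{i=1}^n\mu_i\,v_i^Tg(S_i)\,v_i\Big). \tag{5}$$

**Proof.** The $i$th column of $S_i$ is also $v_i$. So the $(i,i)$ entry of (4), with $S=S_i$, reads

$$(e^{S_i})_{ii}=1+K_{ii}+v_i^Tg(S_i)v_i .$$

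Multiply by $\mu_i$ and sum over $i$. The right side becomes the argument of the logarithm in (5). For the left side, put $Y:=U^TA(y+h)U/\varepsilon$. Then $S_i=Y-\varepsilon^{-1}(z_i+c(h))I$, and therefore

$$\sum_i\mu_i(e^{S_i})_{ii}=e^{-(\theta_\varepsilon(y)+c(h))/\varepsilon}\operatorname{tr}e^Y=e^{(\theta_\varepsilon(y+h)-\theta_\varepsilon(y)-c(h))/\varepsilon}.\qquad\square$$

The regularity condition of [3] asks that $A_1,\dots,A_m$ be linearly independent and that $I\notin\operatorname{Range}(\mathcal A)$. Equivalently,

$$\mathcal Ah\ \text{ is a multiple of } I\ \text{ only for } h=0. \tag{6}$$

**Corollary 2.2** *The function $\theta_\varepsilon$ is convex. Under (6) it is strictly convex.*

**Proof.** Since $g(S_i)\succ0$, formula (5) gives $\theta_\varepsilon(y+h)\ge\theta_\varepsilon(y)+c(h)$, with strict inequality unless $K=0$. Thus $\theta_\varepsilon$ has a supporting affine function at every $y$, and is convex. Under (6), that affine function agrees with $\theta_\varepsilon$ only at $y$, so the convexity is strict. □

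## 3 Derivatives of the smooth functions

We keep the notation of Section 2 and obtain the derivatives of $\theta_\varepsilon$ from (5).

### 3.1 Gradient and Hessian

For $i,j=1,\dots,n$, put

$$\sigma_{ij}:=\frac{z_j-z_i}{\varepsilon},\qquad L_{ij}:=\frac{\mu_ig(\sigma_{ij})+\mu_jg(\sigma_{ji})}{\varepsilon}>0 .$$

**Proposition 3.1** *For every $h\in\mathbb R^m$,*

$$\nabla\theta_\varepsilon(y)^Th=c(h),\qquad h^T\nabla^2\theta_\varepsilon(y)h=\sum_{i,j=1}^nL_{ij}\big(\tilde H-c(h)I\big)_{ij}^2 . \tag{7}$$

**Proof.** Replace $h$ by $th$ in (5). Then $v_i$ becomes $tv_i$, and $g(S_i)$ tends to $\operatorname{Diag}[g(\sigma_{i1}),\dots,g(\sigma_{in})]$ as $t\to0$. Hence

$$\theta_\varepsilon(y+th)=\theta_\varepsilon(y)+t\,c(h)+\varepsilon t^2\sum_{i,j}\mu_ig(\sigma_{ij})K_{ij}^2+o(t^2).$$

Because $K$ is symmetric, the coefficient of $t^2$ equals $\frac12\sum_{i,j}L_{ij}(\varepsilon K_{ij})^2$. Comparison with the Taylor expansion of the smooth function $\theta_\varepsilon$ gives (7). □

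### 3.2 Nonsingularity

**Proposition 3.2** *The matrix $\nabla^2\theta_\varepsilon(y)$ is positive semidefinite. It is positive definite if and only if (6) holds.*

**Proof.** All weights in (7) are positive. The sum is therefore nonnegative, and it vanishes exactly when $K=0$, that is, when $\mathcal Ah$ is a multiple of $I$. □

### 3.3 Matrix representation

To recover the formulae of [3], let $\tilde A_k:=U^TA_kU$, and let $W\in\mathbb R^{n\times m}$ have columns $\operatorname{diag}[\tilde A_k]$. Define

$$B:=\frac{\operatorname{Diag}[\mu]-\mu\mu^T}{\varepsilon},\qquad
\mathcal C_{ij}:=\begin{cases}0&\text{if } i=j,\\ \mu_i/\varepsilon&\text{if } i\ne j,\ z_i=z_j,\\ \dfrac{\mu_i-\mu_j}{z_i-z_j}&\text{if } z_i\ne z_j,\end{cases}$$

and let $M\in\mathcal S_m$ have entries $M_{kl}:=\langle\mathcal C,\tilde A_k\circ\tilde A_l\rangle$.

**Proposition 3.3** *We have $\nabla\theta_\varepsilon(y)=W^T\mu$ and $\nabla^2\theta_\varepsilon(y)=W^TBW+M$, where both summands are positive semidefinite. In operator form,*

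$$\nabla^2\theta_\varepsilon(y)h=\mathcal A^*\Big(U\big(\operatorname{Diag}[B\operatorname{diag}[\tilde H]]+\mathcal C\circ\tilde H\big)U^T\Big). \tag{8}$$

**Proof.** Since $\operatorname{diag}[\tilde H]=Wh$, we have $c(h)=\mu^TWh$, which gives the gradient.

If $z_i=z_j$, then $L_{ij}=\mu_i/\varepsilon$. Otherwise, write $\sigma=\sigma_{ij}$ and use $\mu_j=\mu_ie^\sigma$ to get

$$L_{ij}=\frac{(\mu_j-\mu_i-\mu_i\sigma)+(\mu_i-\mu_j+\mu_j\sigma)}{\varepsilon\sigma^2}=\frac{\mu_j-\mu_i}{z_j-z_i}.$$

The diagonal and off-diagonal terms of the sum in (7) therefore contribute, respectively,

$$\frac1\varepsilon\sum_i\mu_i\big(\tilde H_{ii}-c(h)\big)^2=h^TW^TBWh\quad\text{and}\quad\sum_{i\ne j}\mathcal C_{ij}\tilde H_{ij}^2=h^TMh .$$

Both are nonnegative, and a symmetric matrix is determined by its quadratic form. Finally, the $k$th component of the right side of (8) is

$$\langle\tilde A_k,\operatorname{Diag}[BWh]+\mathcal C\circ\tilde H\rangle=(W^TBWh+Mh)_k.\qquad\square$$

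## 4 Convergence and regularization

The hypothesis of the main theorem has two elementary consequences. The first is a standard property of convex functions [11, Sec. 8], whose proof we recall.

**Lemma 4.1** *If $\Omega_0$ is nonempty and bounded, then $\varphi(y)\to\infty$ as $\|y\|\to\infty$, and (6) holds.*

**Proof.** Take $p\in\Omega_0$ and $r>0$ such that $\Omega_0$ lies in the open ball of radius $r$ about $p$. On the boundary of this ball, $\varphi-\nu$ has a minimum $\gamma>0$. Convexity along rays from $p$ gives

$$\varphi(y)-\nu\ge\gamma\|y-p\|/r\qquad\text{whenever }\|y-p\|\ge r.$$

Next, if $\mathcal Ah=\rho I$, then $\varphi(p+th)=\nu+t\rho$ for all real $t$. Minimality of $\nu$ forces $\rho=0$, and boundedness of $\Omega_0$ then forces $h=0$. □

The following statement contains [3, Thm. 4.2], without its independence assumption.

**Theorem 4.2** *Let $\Omega_0$ be nonempty and bounded. For every $\varepsilon>0$, the function $\theta_\varepsilon$ is strictly convex and $\Omega_\varepsilon$ consists of a single point $y_\varepsilon$. For each $\varepsilon_0>0$, the family $\{y_\varepsilon:0<\varepsilon\le\varepsilon_0\}$ is bounded. Its limit points as $\varepsilon\to0$ lie in $\Omega_0$, and*

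$$\lim_{\varepsilon\to0}\operatorname{dist}(y_\varepsilon,\Omega_0)=0 .$$

**Proof.** By Lemma 4.1 and Corollary 2.2, $\theta_\varepsilon$ is strictly convex. It is continuous, and it tends to infinity with $\|y\|$ because $\theta_\varepsilon\ge\varphi$. So it has exactly one minimizer $y_\varepsilon$. For $p\in\Omega_0$, (3) gives

$$\varphi(y_\varepsilon)\le\theta_\varepsilon(y_\varepsilon)\le\theta_\varepsilon(p)\le\nu+\varepsilon\ln n. \tag{9}$$

By Lemma 4.1, the points $y_\varepsilon$ with $\varepsilon\le\varepsilon_0$ thus lie in a bounded set. By (9) and continuity, each limit point $\bar y$ as $\varepsilon\to0$ satisfies $\varphi(\bar y)\le\nu$, so $\bar y\in\Omega_0$. If the distance to $\Omega_0$ did not tend to zero, boundedness would produce a limit point outside $\Omega_0$. □

**Remark.** The boundedness asserted in [3] must be understood for bounded $\varepsilon$, as above. For $A(y)=\operatorname{Diag}[y,-2y]$, one has $\Omega_0=\{0\}$ and $y_\varepsilon=\varepsilon(\ln2)/3$.

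We turn to Tikhonov regularization. In the 2001 manuscript of [3], Theorem 4.3 asserts convergence to $\Omega_0$ for the minimizers of $\theta_\varepsilon(y)+\frac12\|y\|^2$. A vanishing weight appears to have been omitted there, since the assertion fails as printed. Indeed, for $A(y)=\operatorname{Diag}[y-2,\,2-y]$ we have $\Omega_0=\{2\}$, while the regularized minimizer satisfies $y=\tanh((2-y)/\varepsilon)<1$.

With the weight $\varepsilon$ inserted, the usual comparison argument for Tikhonov regularization (see [4] for the method) proves the assertion, even for unbounded $\Omega_0$.

**Theorem 4.3** *For every $\varepsilon>0$, the function $\theta_\varepsilon(y)+\frac\varepsilon2\|y\|^2$ has a unique minimizer $\hat y_\varepsilon$. If $\Omega_0$ is nonempty, then $\{\hat y_\varepsilon\}_{\varepsilon>0}$ is bounded and $\operatorname{dist}(\hat y_\varepsilon,\Omega_0)\to0$ as $\varepsilon\to0$.*

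**Proof.** By Corollary 2.2 and its proof, $\theta_\varepsilon$ is convex and has an affine minorant. Adding a positive multiple of $\|y\|^2$ gives a continuous, strictly convex function that tends to infinity with $\|y\|$. This proves existence and uniqueness. For $p\in\Omega_0$, (3) gives

$$\varphi(\hat y_\varepsilon)+\frac\varepsilon2\|\hat y_\varepsilon\|^2\le\theta_\varepsilon(p)+\frac\varepsilon2\|p\|^2\le\nu+\varepsilon\ln n+\frac\varepsilon2\|p\|^2 .$$

Since $\varphi\ge\nu$, it follows that $\|\hat y_\varepsilon\|^2\le\|p\|^2+2\ln n$ and that $\varphi(\hat y_\varepsilon)\to\nu$. We conclude as in Theorem 4.2. □

## 5 An application to max-cut

For $n\ge2$, the semidefinite relaxation of max-cut is brought in [3, Sec. 5] to the form (1), with $m=n-1$ and

$$\mathcal Ah=\Big(\sum_{k=1}^{n-1}h_k\Big)I-n\operatorname{Diag}[h_1,\dots,h_{n-1},0].$$

The hypothesis of Theorem 4.2 holds here for every $A_0$. If $\mathcal Ah=0$, the last diagonal entry gives $\sum_kh_k=0$, and the others then give $h=0$. Also $\operatorname{tr}(\mathcal Ah)=0$ for all $h$. Hence $\lambda_1(\mathcal Ah)>0$ for $h\ne0$.

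Let $\kappa>0$ be the minimum of $\lambda_1(\mathcal Ah)$ on the unit sphere. Then $\varphi(y)\ge\kappa\|y\|+\lambda_n(A_0)$, so $\Omega_0$ is nonempty and bounded. Each smoothed problem therefore has a unique solution, and these solutions approach $\Omega_0$ as $\varepsilon\to0$. By Lemma 4.1 and Proposition 3.2, the Hessian of $\theta_\varepsilon$ is positive definite everywhere.

## 6 Conclusions

The convergence theorem of Chen, Qi, Qi and Teo follows from the bound (3), the identity (5) and compactness. The first two terms in the expansion of (5) give their gradient and Hessian formulae and their nonsingularity criterion. The proof uses the rule $e^{S+aI}=e^ae^S$ and is specific to exponential smoothing. It makes the general theory of spectral functions unnecessary for this problem, but does not reprove that theory.
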